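# Steffensen's method for polyhedral generalized equations: the optimal order when the auxiliary map moves the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theorems for Steffensen's method applied to $0\in F(x)+G(x)$ assume that the auxiliary map fixes the solution, and derive order $1+p$ from a $p$-Hölder condition. We remove this assumption in finite dimension, when the graph of $G$ is locally a convex polyhedron and the subproblem has the Aubin property. Let $A$ be the divided difference and $J$ the derivative at the solution. If the pencil $A+t(J-A)+G$ has a singular point, no uniform estimate better than a linear one holds. Otherwise, let $m\ge0$ be the least integer for which its Aubin modulus is $O(t^{m-1})$ as $t\to+\infty$. If $m=0$, some sequence reaches the solution in a bounded number of steps. If $m\ge1$, some sequence has R-order at least $(1+p)^{1/m}$, and for every such $A,J,G$ there is a problem for which this order cannot be improved. The formula fails for a $2\times2$ matrix inequality.

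## 1. Introduction

We consider a solution $x^*$, not necessarily isolated, of the generalized equation

$$0\in F(x)+G(x).\tag{1.1}$$

Here $F$ maps an open subset of $X=\mathbb R^n$ into $Y=\mathbb R^l$, and $G:X\rightrightarrows Y$ is set-valued. Given an auxiliary map $g$, Steffensen's method is

$$0\in F(x_k)+[x_k,g(x_k);F](x_{k+1}-x_k)+G(x_{k+1}),\qquad k\ge0,\tag{1.2}$$

where the divided difference $[x,y;F]$ is a linear operator with $[x,y;F](x-y)=F(x)-F(y)$. The inclusion (1.2) may have many solutions $x_{k+1}$. We call any sequence satisfying it a *Steffensen sequence*.

The choice $g(x)=x$ gives Newton's method, analyzed under the Aubin (pseudo-Lipschitz) property by Dontchev [6]. Argyros and Hilout [2] proved, in Banach spaces and for $p$-Hölder divided differences, that some Steffensen sequence converges to $x^*$ with order $1+p$; see also [12]. Their first hypothesis includes the condition $g(x^*)=x^*$.

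For generalized equations this is a real restriction. Steffensen's own choice $g(x)=x+F(x)$ violates it whenever $F(x^*)\ne0$. Moreover, the Aubin property allows a continuum of solutions, of which $g$ may fix only one. We therefore ask:

*How fast can a Steffensen sequence converge to a solution that $g$ does not fix?*

The operators in (1.2) then tend to a limit $A$ which in general differs from $J=F'(x^*)$. Results on Newton-type methods under metric regularity give linear convergence if $A$ is close to $J$ [1], [5]. Theorems of Dennis–Moré type test a given sequence for superlinear convergence [1], [4]. To our knowledge, the best order among all sequences has not been determined.

We determine it when the graph of $G$ is locally a convex polyhedron, under a Hölder condition and the Aubin property of the subproblem. The answer is read from the pencil $A+t(J-A)+G$, through the least modulus $\tau$ of its singular points and an index $m\in\{0,\dots,l\}$:

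(a) if $\tau<\infty$, the threshold for uniform linear convergence factors is $1/\tau$;

(b) if $\tau=\infty$ and $m=0$, the solution can be reached in a bounded number of steps;

(c) if $\tau=\infty$ and $m\ge1$, the best R-order guaranteed by $A$, $J$ and $G$ is exactly $(1+p)^{1/m}$.

Statement (c) is the main result. As in [2], we prove that sequences exist, and we do not give a rule for computing them. The setting includes finite systems of equations and inequalities, and variational inequalities over polyhedra under strict complementarity.

## 2. Preliminaries

All norms are Euclidean, and $B_\delta(x)$ is the closed ball with center $x$ and radius $\delta$. Inequalities between vectors are componentwise. We write $\epsilon_1,\dots,\epsilon_l$ for the standard basis of $Y$ and $\mathbf 1$ for a vector of ones.

**Definition 2.1.** The *R-order* of a bounded sequence $(x_k)$ at $x^*$ is the supremum of the numbers $r\ge1$ such that $\|x_k-x^*\|=O(\exp(-r^k))$.

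We use two forms of Pólya's theorem on positive binary forms [10, Theorem 56].

**Lemma 2.2.** *Let $u$ be a real polynomial. For all sufficiently large $d$ the following hold.*

(a) *If $u>0$ on $[0,1]$, then $u(x)=\sum_{j=0}^dc_jx^j(1-x)^{d-j}$ with all $c_j>0$.*

(b) *If $u>0$ on $[0,\infty)$, then all coefficients of $(1+t)^du(t)$, from the constant one to the leading one, are positive.*

Our hypotheses are the following.

**(A1)** The maps $F$ and $x\mapsto[x,g(x);F]$ are defined and continuous near $x^*$. There are linear operators $A,J$ and constants $L\ge1$, $p\in(0,1]$ such that, near $x^*$,

$$\|F(x)-F(x^*)-J(x-x^*)\|\le L\|x-x^*\|^{1+p},\qquad\|[x,g(x);F]-A\|\le L\|x-x^*\|^p.$$

**(A2)** Near $(x^*,-F(x^*))$, the graph of $G$ coincides with $(x^*,-F(x^*))+\Gamma$, where $\Gamma\subset X\times Y$ is a polyhedral convex cone.

**(A3)** $\{Ae+v:(e,v)\in\Gamma\}=Y$.

**Remark 2.3.** Hypothesis (A1) holds if $g$ is Lipschitz and the divided difference is $p$-Hölder in both arguments. Under (A2), hypothesis (A3) is the Aubin property of $(F(x^*)+A(\cdot-x^*)+G)^{-1}$ around $(0,x^*)$. It holds if $(F(x^*)+G)^{-1}$ has that property with a constant less than $1/\|A\|$, which is the kind of assumption made in [2]. These facts follow from the Robinson–Ursescu and Lyusternik–Graves theorems [7, Chapter 5].

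Put $E=A-J$, and for $t\in\mathbb C$ let

$$T(t)(e,v)=(A-tE)e+v.$$

For $t\ge0$ define

$$\mu(t,y)=\inf\{\|e\|:(e,v)\in\Gamma,\ T(t)(e,v)=y\},\qquad M(t)=\sup_{\|y\|\le1}\mu(t,y).$$

Thus $M(t)$ is the Aubin modulus of the subproblem at $x^*$ with $A$ replaced by $A+t(J-A)$. Since $\mu(t,\cdot)$ is sublinear,

$$M(t)\le\sqrt l\,\max_{i,\pm}\mu(t,\pm\epsilon_i).\tag{2.1}$$

In particular, $M(t)<\infty$ if and only if $T(t)\Gamma=Y$.

**Definition 2.4.** A point $t\in\mathbb C$ is *singular* if $T(t)\Gamma$ does not span $\mathbb C^l$ over $\mathbb C$, or if $t\in[0,\infty)$ and $M(t)=\infty$. We let $\tau$ be the infimum of the moduli of the singular points, with $\tau=\infty$ if there are none. When $\tau=\infty$, the *index* $m$ is the least integer $m\ge0$ such that $M(t)=O(t^{m-1})$ as $t\to+\infty$.

Fix generators $\gamma_1,\dots,\gamma_s$ of $\Gamma$. Let $B(t)=B_0+tB_1$ be the $l\times s$ matrix with columns $T(t)\gamma_i$. For $\xi\in\mathbb R^s$, let $U\xi$ be the $X$-component of $\sum_i\xi_i\gamma_i$.

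**Lemma 2.5.** *Suppose that $\tau=\infty$. Then the index exists and $m\le l$. For each $y\in Y$ there is a rational vector function $\xi_y$ such that, for large $t$,*

$$\xi_y(t)\ge0,\qquad B(t)\xi_y(t)=y,\qquad U\xi_y(t)=O(t^{m-1}).$$

*If $m\ge1$, there are $y_0\in Y$ and $c_0>0$ with $\mu(t,y_0)\ge c_0t^{m-1}$ for large $t$.*

*Proof.* For each $t\ge0$ the system $B(t)\xi=y$, $\xi\ge0$ has a basic feasible solution. By Cramer's rule, all basic solutions are $O(t^{l-1})$. Hence $m\le l$ by (2.1).

Now minimize $\sum_i(e_i^++e_i^-)$ subject to

$$B(t)\xi=y,\qquad U\xi=e^+-e^-,\qquad \xi,e^+,e^-\ge0.$$

This linear program has an optimal basic solution. There are finitely many bases. Their determinants, basic solutions and objective values are rational in $t$, and a rational function has constant sign for large $t$. So one basis is optimal for all large $t$. It defines $\xi_y$, and

$$\mu(t,y)\le\|U\xi_y(t)\|\le\sqrt n\,\mu(t,y).$$

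Thus $\mu(t,y)$ is eventually zero or comparable to an integer power of $t$. The last assertion follows from (2.1) and the minimality of $m$. □

## 3. Local convergence analysis

Write $e_k=x_k-x^*$ and

$$f(e,e')=-\big(F(x^*+e)-F(x^*)-Je\big)-\big([x^*+e,g(x^*+e);F]-A\big)(e'-e).$$

By (A1), for small $e$ this function is continuous and

$$\|f(e,e')\|\le L\|e\|^p(2\|e\|+\|e'\|).\tag{3.1}$$

Define $v_{k+1}$ by

$$Ae_{k+1}+v_{k+1}=Ee_k+f(e_k,e_{k+1}),\tag{3.2}$$

and put $z_k=(e_k,v_k)$ for $k\ge1$. Then (1.2) says that $v_{k+1}\in F(x^*)+G(x_{k+1})$. By (A2) there is $\eta>0$ such that a sequence in $B_\eta(x^*)$ is a Steffensen sequence if and only if $z_k\in\Gamma$ for all $k\ge1$.

In terms of the formal series $z(t)=\sum_{k\ge0}z_{k+1}t^k$, the equations (3.2) read

$$T(t)z(t)=Ee_0+\sum_{k\ge0}f(e_k,e_{k+1})t^k.\tag{3.3}$$

A series or polynomial with coefficients in $\Gamma$ will be called a *$\Gamma$-series* or *$\Gamma$-polynomial*.

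**Theorem 3.1.** *Assume* (A1)–(A3).

(a) *Let $0<q<1$. If $q\tau>1$, there are $c,\delta>0$ such that every $x_0\in B_\delta(x^*)$ starts a Steffensen sequence with*

$$\|x_k-x^*\|\le c\,q^k\|x_0-x^*\|\qquad(k\ge0).\tag{3.4}$$

*If $q\tau<1$, no such $c,\delta$ exist.*

(b) *Let $\tau=\infty$. There are $c,\delta>0$ with $c\delta<1$, and an integer $k_0$, with the following property. Every $x_0\in B_\delta(x^*)$ starts a Steffensen sequence such that $\|x_k-x^*\|\le c\|x_0-x^*\|$ for all $k$ and, for $k\ge k_0$,*

$$\begin{aligned}&x_k=x^*&&\text{if }m=0,\\&\|x_k-x^*\|\le\big(c\|x_0-x^*\|\big)^{r^{k-k_0}},\quad r=(1+p)^{1/m},&&\text{if }m\ge1.\end{aligned}\tag{3.5}$$

The order in (3.5) is optimal for every admissible choice of the first order data.

**Theorem 3.2.** *Assume* (A1)–(A3), *$\tau=\infty$ and $m\ge1$. One can replace $F$ by a map with $p$-Hölder derivative on $X$, $g$ by a translation, and the divided difference by $\int_0^1F'(y+\lambda(x-y))\,d\lambda$, without changing $F(x^*)$, $A$, $J$ or $G$, so that the following hold for some $\delta>0$.*

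(a) *Every Steffensen sequence in $B_\delta(x^*)$ with $x_k\ne x^*$ for some $k\ge1$ has R-order at most $(1+p)^{1/m}$.*

(b) *If $0<\|e\|\le\delta$, then $x_1=x^*$ is impossible for at least one of the starting points $x^*\pm e$.*

Theorem 3.1 rests on a statement about the linear part of (3.3).

**Proposition 3.3.** (a) *If $0<\rho<\tau$, then for each $y\in Y$ there is a $\Gamma$-series $S(y)$ with $TS(y)=y$ whose $k$th coefficient is $O(\rho^{-k})$.*

(b) *If $\tau=\infty$, there is $N\ge1$ such that, for each $y$, one can take for $S(y)$ a $\Gamma$-polynomial of degree less than $N$.*

(c) *If $\tau=\infty$, then for each $y$ there is a $\Gamma$-polynomial $\widetilde S(y)$ with $T\widetilde S(y)=t^Ny$ whose $X$-component has degree less than $N+m$.*

**Remark 3.4.** Part (b) removes a disturbance within $N$ steps. Part (c) removes it within $m$ steps, provided that the correction begins $N$ steps in advance. For this reason we construct the whole Steffensen sequence at once, rather than term by term as in [2].

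*Proof of Proposition 3.3.* It suffices to solve $B\xi=y$, or $B\xi=t^Ny$, by series $\xi$ with nonnegative coefficients.

Let $\Delta$ be the monic greatest common divisor of the $l\times l$ minors of $B$. Its zeros are singular points. Bézout's identity and Cramer's rule give a real polynomial matrix $W$ with $BW=\Delta I$.

Let $0<\rho<\tau$. We claim that there is a polynomial vector $u$ with

$$Bu=0,\qquad u>0\ \text{ on }[0,\rho].\tag{3.6}$$

For $t_0\in[0,\rho]$ choose $\xi\ge0$ with $B(t_0)\xi=-B(t_0)\mathbf 1$. The polynomial vector

$$\Delta(t_0)^{-1}(\Delta I-WB)(\xi+\mathbf 1)$$

is annihilated by $B$. It equals $\xi+\mathbf 1$ at $t_0$, so it is positive near $t_0$. Combine finitely many such vectors by a continuous partition of unity on $[0,\rho]$, and approximate the members of the partition uniformly by polynomials. This gives (3.6).

(a) Put $x=t/\rho$. By Lemma 2.2(a), for large $d$ each component of $u(t)/(1-x)^{d+1}$ has the form

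$$\sum_{j=0}^dc_jx^j(1-x)^{-j-1},\qquad c_j>0.$$

Its $k$th coefficient in $t$ is at least a positive multiple of $\rho^{-k}$, and is $O(k^d\rho^{-k})$. The Taylor coefficients of $Wy/\Delta$ are $O(\rho^{-k})$. Hence, for a large constant $c$,

$$\xi=Wy/\Delta+c\,u/(1-x)^{d+1}$$

solves $B\xi=y$ and has nonnegative coefficients of size $O(k^d\rho^{-k})$. Applying this with a slightly larger $\rho$ proves (a).

(b) Now $\Delta=1$. The rational vector

$$\mathbf 1+\xi_{-B_0\mathbf 1}(t)+t\,\xi_{-B_1\mathbf 1}(t)$$

is annihilated by $B$ and is positive for large $t$. Clearing denominators gives a polynomial vector $u_\infty$ with $Bu_\infty=0$ and $u_\infty>0$ on some interval $[t_1,\infty)$, $t_1>0$.

Take $u$ from (3.6) with $\rho=t_1+2$, and put

$$\hat u=u+\big(t/(t_1+1)\big)^ju_\infty.$$

As $j\to\infty$, the second term tends to zero uniformly on $[0,t_1]$. It is positive on $[t_1,t_1+2]$, and for large $j$ it dominates $u$ on $[t_1+2,\infty)$. So $\hat u>0$ on $[0,\infty)$ for large $j$.

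Apply Lemma 2.2(b) to the components of $\hat u$, with $d\ge\deg W$. For large $c$, the polynomial $\xi=Wy+c(1+t)^d\hat u$ has nonnegative coefficients and solves $B\xi=y$. Its degree is bounded independently of $y$.

(c) Expand $\xi_y$ and $\xi_{-y}$ at infinity. A nonzero component has the form $\sum_{i\ge0}c_it^{\nu-i}$, where $c_0>0$ and the $c_i$ grow at most geometrically. After multiplication by $(1-\kappa/t)^{-1}$, its coefficient of $t^{\nu-j}$ is

$$\kappa^j(c_0+c_1\kappa^{-1}+\dots+c_j\kappa^{-j}).$$

For large $\kappa$ this is positive for all $j$. Therefore

$$\zeta=(1-\kappa/t)^{-1}\big(\xi_y+(\kappa/t)\,\xi_{-y}\big)$$

has nonnegative Laurent coefficients at infinity. Moreover $B\zeta=y$ and $U\zeta=O(t^{m-1})$.

Let $\xi$ be the polynomial part of $t^N\zeta$. Then $\deg U\xi<N+m$. The polynomial

$$y'=t^Ny-B\xi=B(t^N\zeta-\xi)$$

is bounded at infinity, hence constant. Adding to $\xi$ the solution given by (b) for $y'$ proves (c). □

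*Proof of Theorem 3.1.* Choose $S(\pm\epsilon_i)$ by Proposition 3.3 and redefine

$$S(y)=\sum_i\big(y_i^+S(\epsilon_i)+y_i^-S(-\epsilon_i)\big),$$

where $y_i^\pm$ are the positive and negative parts of $y_i$. In case (b), do the same for $\widetilde S$. The coefficients are then continuous and positively homogeneous in $y$. Put $b=(2\|E\|+1)\|e_0\|$.

*Step 1: the linear problem.* To each $h=(h_k)\in Y^{\mathbb N}$ we assign a $\Gamma$-series $z=\sum z_{k+1}t^k$ with $Tz=\sum h_kt^k$. We also choose bounds $b_k$ for $\|h_k\|$, which yield bounds $\alpha_k$ for $\|e_k\|$. In each case $C\ge1$ is a constant independent of $e_0$, and

$$\Lambda=(3LC^{1+p})^{1/p}\ge C.$$

We take $\delta$ so small that $\|e_0\|\le\delta$ implies $Cb\le\eta$ and $(\Lambda b)^p\le1/2$.

In case (a), with $q\tau>1$, take $1/q<\rho<\tau$ and put

$$z=\sum_kt^kS(h_k),\qquad b_k=bq^k.$$

If $\|h_k\|\le b_k$ for all $k$, summing a geometric series gives $\|e_k\|\le\alpha_k:=Cb_k$.

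In case (b), put

$$z=\sum_{k<N}t^kS(h_k)+\sum_{k\ge N}t^{k-N}\widetilde S(h_k).$$

Each coefficient involves a bounded number of the $h_k$. If $j>2N$, then by Proposition 3.3(c) the vector $e_j$ involves only those with $k\ge j-m$. Hence, for a suitable $C$,

$$\|e_j\|\le C\sup_k\|h_k\|\quad(j\ge1),\qquad\|e_j\|\le C\sup_{k\ge j-m}\|h_k\|\quad(j>2N).\tag{3.7}$$

Let $b_k=b$ for all integers $k\le2N$. For $k>2N$ let

$$b_k=0\quad\text{if }m=0,\qquad b_k=\Lambda^pb_{k-m}^{1+p}\quad\text{if }m\ge1.\tag{3.8}$$

By induction, $(b_k)$ is nonincreasing. If $\|h_k\|\le b_k$ for all $k$, then (3.7) gives $\|e_k\|\le\alpha_k:=Cb_{k-m}$.

*Step 2: the fixed point.* The set $\mathcal K=\{h:\|h_k\|\le b_k\text{ for all }k\ge0\}$ is convex, and compact in the product topology. Define

$$\Phi(h)_0=Ee_0+f(e_0,e_1),\qquad\Phi(h)_k=f(e_k,e_{k+1})\quad(k\ge1).$$

Each coordinate of $\Phi(h)$ depends continuously on finitely many coordinates of $h$, so $\Phi$ is continuous. By (3.1),

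$$\|f(e_k,e_{k+1})\|\le3L\alpha_k^{1+p}.$$

The right side is at most $b_k/2$ in case (a), and also in case (b) for $k\le2N$. In case (b) it equals $b_k$ for $k>2N$. Since $\|Ee_0\|\le b/2$, we get $\Phi(\mathcal K)\subset\mathcal K$.

The Schauder–Tychonoff theorem provides a fixed point. The associated $\Gamma$-series satisfies (3.3), so it defines a Steffensen sequence with $\|e_k\|\le\alpha_k$.

This proves (3.4). In case (b) take $c=\Lambda(2\|E\|+1)$ and $k_0=2N+m+1$. For $m=0$, (3.5) is immediate. For $m\ge1$, induction in (3.8) gives

$$\Lambda b_k\le(\Lambda b)^{r^{k-2N}},$$

because $\Lambda b<1$ and $r^m=1+p$. Since $\alpha_k\le\Lambda b_{k-m}$, (3.5) follows.

*Step 3: the converse in (a).* Suppose that $c,\delta$ as in (3.4) exist, and let $y\in Y$. By (A3) there is $\bar z=(\bar e,\bar v)\in\Gamma$ with $T(0)\bar z=y$.

For small $\lambda>0$, take a sequence satisfying (3.4) with $e_0=\lambda\bar e$. The vectors $z_k/\lambda$ lie in $\Gamma$ and are $O(q^k)$ uniformly in $\lambda$. Let $\lambda\to0$ and pass to a diagonal subsequence. By (3.1) and (3.3), the limit is a $\Gamma$-series $z$ with coefficients $O(q^k)$ and $Tz=E\bar e$.

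Thus $T(t)(\bar z+tz(t))=y$ for $|t|<1/q$. The vector $\bar z+tz(t)$ lies in the complex span of $\Gamma$, and in $\Gamma$ itself if $t\ge0$. As $y$ is arbitrary, no such $t$ is singular. Hence $q\tau\ge1$. □

*Proof of Theorem 3.2.* Take $y_0$ from Lemma 2.5. Fix $\omega\in X\setminus\{0\}$ and a smooth function $\chi$ which equals $1$ near $0$ and is supported in $B_{\|\omega\|/5}(0)$. Put

$$H(e)=-\chi(e)\big(Ee+\|e\|^{1+p}y_0\big).$$

The new maps are

$$g(x)=x+\omega,\qquad F(x^*+e)=F(x^*)+Ae+\sum_{j\in\mathbb Z}(-1)^jH(e-j\omega/2).\tag{3.9}$$

The derivative of $F$ is $p$-Hölder and $F'(x^*)=J$. The sum in (3.9) changes sign under translation by $\omega/2$. Hence $[x,g(x);F]=A$ for every $x$, and

$$f(e,e')=\|e\|^{1+p}y_0$$

for $\|e\|\le\delta$, where $\delta\le\eta$ is small.

(a) Let $a_k=\|e_k\|$, and suppose that $a_k=O(\exp(-r^k))$ with $r>1$. We must show that $r^m\le1+p$. The series

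$$\varphi(t)=\sum_ka_kt^k,\qquad\sigma(t)=\sum_ka_k^{1+p}t^k$$

and $z(t)$ converge everywhere. For $t>0$ the vector $z(t)$ lies in $\Gamma$, and its $X$-component has norm at most $\varphi(t)/t$. By (3.3), $T(t)z(t)=Ee_0+\sigma(t)y_0$. The sublinearity of $\mu(t,\cdot)$ gives

$$\sigma(t)\,\mu(t,y_0)\le\varphi(t)/t+M(t)\|Ee_0\|.$$

Since $a_k>0$ for some $k\ge1$, we have $\sigma(t)\to\infty$. By Lemma 2.5 the last term is then negligible compared with the left side. So there is $c_1>0$ with

$$\varphi(t)\ge c_1t^m\sigma(t)\qquad\text{for large }t.\tag{3.10}$$

Jensen's inequality with the weights $2^{-k-1}$ gives

$$\sigma\big(\tfrac12\exp\theta\big)=2\sum_k2^{-k-1}\Big(a_k\exp\tfrac{k\theta}{1+p}\Big)^{1+p}\ge2^{-p}\,\varphi\Big(\tfrac12\exp\tfrac{\theta}{1+p}\Big)^{1+p}.$$

Set $\psi(\theta)=\theta^{-1}\log\varphi(\frac12\exp\theta)$. Combining the last inequality with (3.10), we find

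$$\psi(\theta)\ge\psi\Big(\frac{\theta}{1+p}\Big)+m-\frac{c_2}{\theta}\qquad\text{for large }\theta.$$

Let $\theta_j=(1+p)^j$. Since $\sum_j1/\theta_j<\infty$, it follows that

$$\psi(\theta_j)\ge mj-O(1).\tag{3.11}$$

On the other hand, $\varphi(\frac12\exp\theta)\le c_3\sup_k\exp(k\theta-r^k)$. Over real $k$, the exponent is largest when $r^k=\theta/\log r$. Therefore

$$\psi(\theta_j)\le\frac{\log\theta_j}{\log r}+O(1)=j\,\frac{\log(1+p)}{\log r}+O(1).$$

Comparison with (3.11) yields $r^m\le1+p$.

(b) If $x_1=x^*$ is possible from both points, then (3.2) shows that both vectors $(0,\pm Ee+\|e\|^{1+p}y_0)$ lie in $\Gamma$. Adding them gives $(0,y_0)\in\Gamma$. Then $\mu(t,y_0)=0$, contrary to the choice of $y_0$. □

**Example 3.5.** The solution fixed by $g$ can be slower to reach than all its neighbors. Let $X=Y=\mathbb R^2$ and

$$F(x)=(\|x\|^2,0),\qquad G(x)=\{\langle\epsilon_2,x\rangle\}\times\mathbb R,\qquad g(x)=x/2,$$

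with $[x,y;F]h=(\langle x+y,h\rangle,0)$. The solutions form a circle through the origin, and the hypotheses of [2] hold at the origin with $p=1$. The method reads

$$\langle\epsilon_2+\tfrac32x_k,\,x_{k+1}\rangle=\tfrac12\|x_k\|^2.$$

So $\|x_{k+1}\|\ge\|x_k\|^2/4$ whenever $\|x_k\|\le2/3$, and convergence to the origin from another point is at best quadratic.

At a solution $x^*$ off the vertical axis, the vector $\epsilon_2+\frac{3+t}2x^*$ vanishes for no complex $t$, and $M(t)$ is the reciprocal of its norm. Hence $\tau=\infty$ and $m=0$. Each such solution is reached in a bounded number of steps from every point close to it.

**Example 3.6.** Let $G=0$ and $n>l$. If $\alpha A-\beta E$ has rank $l$ for all $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$, then $\tau=\infty$ and $m=0$. The pairs $(A,E)$ violating this condition form an algebraic set. It is a proper subset, since the matrix with $\alpha$ on the diagonal and $-\beta$ on the superdiagonal has rank $l$. Thus finite termination is the generic case for underdetermined equations.

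For inequalities, the index depends on more than the Jordan structure. Let $n=l$, $A=I$, $F(x^*)=0$ and $G\equiv\mathbb R^l_+$, and let $Z$ be the nilpotent matrix with ones on the superdiagonal. For $E=\pm Z$ there is no singular point, and

$$\mu(t,y)=\min\{\|e\|:(I-tE)e\le y\}.$$

- If $E=Z$, the constraint implies $e\le(I-tZ)^{-1}y$. Taking $y=-\epsilon_l$ shows that $m=l$.
- If $E=-Z$, then $e=-\mathbf 1$ is feasible whenever $\|y\|\le1$, while the last row gives $M(t)\ge1$. Hence $m=1$.

So reversing the sign of $A-J$ changes the optimal order from $(1+p)^{1/l}$ to $1+p$.

**Example 3.7.** Polyhedrality cannot be replaced by convexity in Theorem 3.1(b). Let $X=\mathbb R^2$, let $Y$ be the space of symmetric $2\times2$ matrices, and let $G(x)$ be the cone of negative semidefinite matrices. Take $F(x^*)=0$ and

$$(A-tE)(u,w)=\begin{pmatrix}w&tw\\tw&(1+t)u\end{pmatrix}.$$

Here $\mu(t,y)$ is the infimum of $\|e\|$ subject to $(A-tE)e\succeq y$. For $\|y\|\le1$, the point $w=2$, $u=(1+4t^2)/(1+t)$ is feasible. For $y_0=\operatorname{diag}(1,0)$, feasibility forces $u\ge t^2/(1+t)$. Since the cone spans $Y$, Definition 2.4 gives $\tau=\infty$ and $m=2$.

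Use the maps (3.9) with this $y_0$, and put $a_k=\|e_k\|$. Near $x^*$ the method reads

$$\begin{pmatrix}w_{k+1}-a_k^{1+p}&w_k\\w_k&u_k+u_{k+1}\end{pmatrix}\succeq0.$$

Hence $a_k^{1+p}\le w_{k+1}$ and $w_k^2\le w_{k+1}(a_k+a_{k+1})$. Consider a sequence which stays near $x^*$ and has $x_0\ne x^*$. For $k\ge1$ the numbers $\bar w_k=\sup_{j\ge k}w_j$ are positive and satisfy

$$\bar w_k^{\,2}\le2\,\bar w_{k+1}^{\,(2+p)/(1+p)}.$$

Taking logarithms shows that the R-order is at most $(2+2p)/(2+p)$. This is less than $(1+p)^{1/2}$.

**Remark 3.8.** We compare these results with earlier ones.

If $g(x^*)=x^*$ and $[x^*,x^*;F]=F'(x^*)$, then $A=J$. So $M$ is constant, $\tau=\infty$ and $m\le1$, which agrees with the order $1+p$ of [2]. That paper obtains a Q-order and needs neither finite dimension nor polyhedrality. In our setting, the data $A,J,G$ guarantee R-order at least $1+p$, with the uniform estimate (3.5), exactly when $\tau=\infty$ and $m\le1$. This can happen with $A$ arbitrarily far from $J$.

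If $G=0$ and $n=l$, the iterates are unique. Theorem 3.1 then reduces to the familiar behavior of a fixed point iteration with derivative $A^{-1}E$; see [13, Chapter 10].

Singular points are the analogues of uncontrollable modes in the Hautus test [11] and in its extensions to convex processes [3], [9], [14]. Parts (a) and (b) of Proposition 3.3 are polyhedral forms of the stabilizability and null-controllability criteria of that theory, and Theorem 3.1(a) is the corresponding linearization statement. Gluing positive polynomial vectors and then applying Pólya's theorem is in the spirit of [8]. What we believe to be new is the identification of the optimal order with the growth of $M(t)$, through Proposition 3.3(c) and Theorem 3.2.

## 4. A variant with memory and conclusion

Argyros and Hilout [2] also study the two-point scheme

$$\begin{aligned}&y_k=\beta x_k+(1-\beta)x_{k-1},\\&0\in F(x_k)+[y_k,g(x_k);F](x_{k+1}-x_k)+G(x_{k+1}),\end{aligned}\tag{4.1}$$

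where $\beta\in[0,1)$ and $x_{-1},x_0$ are given. The same index controls it.

**Theorem 4.1.** *Assume* (A1)–(A3) *and $\tau=\infty$. Suppose also that $(y,x)\mapsto[y,g(x);F]$ is continuous near $(x^*,x^*)$ and satisfies there*

$$\|[y,g(x);F]-A\|\le L\max\{\|y-x^*\|,\|x-x^*\|\}^p.$$

*Then Theorem 3.1(b) holds for* (4.1) *and all $x_{-1},x_0\in B_\delta(x^*)$, with two changes: $\|x_0-x^*\|$ is replaced by $\max\{\|x_{-1}-x^*\|,\|x_0-x^*\|\}$, and for $m\ge1$ the number $r$ is the root greater than $1$ of*

$$r^{m+1}=r+p.$$

*Proof.* We follow Steps 1 and 2 of the proof of Theorem 3.1(b), with

$$b=(2\|E\|+1)\max\{\|e_{-1}\|,\|e_0\|\}.$$

The remainder in (3.2) now depends continuously on $e_{k-1},e_k,e_{k+1}$, and its norm is at most $3L\alpha_{k-1}^p\alpha_k$. For $m=0$ we keep (3.8). For $m\ge1$ we replace it by

$$b_k=\Lambda^p\,b_{k-m-1}^p\,b_{k-m}\qquad(k>2N).$$

The sequence $(b_k)$ is again nonincreasing. The bound on the remainder is at most $b/2$ for $k\le2N$ and equals $b_k$ for $k>2N$. So $\Phi$ maps $\mathcal K$ into itself and has a fixed point. For $m\ge1$, the identity $r^{m+1}=r+p$ gives $\Lambda b_k\le(\Lambda b)^{r^{k-2N}}$ by induction, and the estimate follows as before. □

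**Remark 4.2.** For $m=1$ this is the secant order $(1+\sqrt{1+4p})/2$. We do not claim an analogue of Theorem 3.2 for (4.1).

**Conclusion.** For finite-dimensional generalized equations satisfying (A1)–(A3), the condition $g(x^*)=x^*$ can be replaced by an exact test on the pencil $A+t(J-A)+G$. A singular point limits uniform convergence to a linear rate at best. If there is none, either the solution can be reached in a bounded number of steps, or the optimal guaranteed R-order is one of $1+p,\ (1+p)^{1/2},\dots,(1+p)^{1/l}$. Example 3.7 shows that semidefinite constraints require a different formula, which we leave open.
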